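# The Shape of Randomized Coordination: The Triple-Logarithmic Price of Simultaneity under Unknown, Oblivious Delays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a network with a global clock and bounded message delays, an error-free simultaneous response to a spontaneous event requires a causal structure called a *broom*. A broom makes the agents wait out the delay bounds, however fast their messages actually travel. This paper determines, up to constant factors, what replaces the broom when agents share random coins, may fail with probability $\varepsilon\le 1/40$, and face a scheduler that does not see the coins. To respond by the $j$-th of a sequence of deadlines, nested knowledge of depth $O(\varepsilon^{-1}\log j)$ suffices. If news actually spreads within $\Delta$ steps, where $\Delta$ is unknown, the agents can respond within

$$O(\varepsilon^{-1}\,\Delta\log\log\log\Delta)$$

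steps, using no delay bounds at all. Both results have matching worst-case lower bounds in every strongly connected network whose delay bounds are large enough. In particular, when delays are unbounded, every protocol pays the triple logarithm for infinitely many $\Delta$. The results extend to general ordered response tasks, with constants that depend on the task.

## Categories and Subject Descriptors

[**Theory of computation**]: Distributed algorithms; [**Artificial intelligence**]: Reasoning about belief and knowledge

## 1. INTRODUCTION

Agents that must act at the same instant need common knowledge [9]. Ben-Zvi and Moses identified the communication that this requires in networks with a global clock and upper bounds on delays [1, 2, 3]. Nested knowledge of a spontaneous event requires a *centipede*, common knowledge requires a *broom*, and a sequence of simultaneous clusters of actions requires a *centibroom*. These structures describe the earliest time at which an error-free protocol can act.

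Their costs are very different. A chain of messages is already a centipede, so actions can be ordered at the actual speed of the network. The last stretch of a broom is measured by the delay bounds, and these may be extremely pessimistic.

EXAMPLE 1. *Two exchanges with synchronized clocks must suspend trading on the same tick if one of them receives an order from the regulator. The link between them is guaranteed to deliver within $B$ ticks. Today it delivers within $\Delta\ll B$ ticks, but neither exchange knows $\Delta$, and neither can rule out a slowdown at any moment. If they accept no risk, they must wait $B$ ticks. How long must they wait if they accept a probability $\varepsilon$ of failing to act together?*

When the time of action is fixed in advance, this is the randomized coordinated attack problem of Varghese and Lynch [14]. They showed that about $1/\varepsilon$ rounds of exchange are necessary and sufficient, which suggests a time of $\Theta(\Delta/\varepsilon)$. A reactive task comes with no such deadline. The agents must agree on *when* to act, and each candidate time gives the scheduler another chance to separate them.

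We determine what this costs. Throughout, time is discrete, there is a global clock, coins are shared, and delays are chosen independently of the coins. The *depth* of a run at a given time is the number of levels of "everyone knows that everyone knows" that the responders have about the trigger. Equivalently, it is the largest $k$ for which all centipedes with $k$ legs among the responders exist. The *latency* of a run is the longest time that news takes to pass between two participants.

| The response is promised | Requirement | Source |
|---|---|---|
| by one fixed deadline | depth $\Theta(\varepsilon^{-1})$ | [14] |
| by step $t$, for every $t$ | depth $\Theta(\varepsilon^{-1}\log t)$ | Theorems 1 and 3 |
| by step $t$, for every power of two $t$ | depth $\Theta(\varepsilon^{-1}\log\log t)$ | Theorems 1 and 3 |
| in every run of latency $\Delta$ | time $\Theta(\varepsilon^{-1}\Delta\log\log\log\Delta)$ | Theorems 2 and 4 |

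Steps are counted from the trigger. Our upper bounds hold in every run and for every outcome of the coins. Our lower bounds exhibit, for each protocol and each sufficiently long horizon, a run in which the protocol is late with probability at least $1/2$. They assume that $\varepsilon\le1/40$ and that the delay bounds exceed the horizon. All constants in the table are absolute.

The last line is the main result. Without delay bounds, randomization brings simultaneous action to within a triple logarithm of the speed of the network, and no closer. Each logarithm has its own source.

1. By doubling, about $m=\log\Delta$ candidate times are enough.
2. Random thresholds with geometric tails make $m$ candidates safe at a depth of $\varepsilon^{-1}\log m$.
3. Depth accumulates. Only about $\log m$ of the intervals between candidates can therefore carry substantial communication before the agents act. A second set of thresholds, which looks at one interval at a time, needs to protect only these, and requires $\varepsilon^{-1}\log\log m$ exchanges in a single interval.

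It may seem that the third step could be repeated. The lower bound shows that it cannot. It uses a random scheduler whose stalls occur on geometrically shrinking scales, so that a single stall is about as likely to overrun any planned time of action as all future stalls together.

Coordinated attack in a bounded number of rounds has recently been analyzed epistemically by Knight, Lehnherr and Rajsbaum [10]. Other work relaxes simultaneity [7], redefines common knowledge [8], or assumes that delays follow a given distribution [12]. Here simultaneity is exact and the error bound holds for every pattern of delays. An unknown $\Delta$ is one of the forms of partial synchrony in [5], and running at the actual speed of the network is called responsiveness in the consensus literature [13].

Several of our tools have earlier origins. Counting levels of exchange and comparing the count with a random threshold is due to [14]. Geometric or exponential thresholds are used to make a first crossing unambiguous in graph decompositions [11], and in the sparse vector technique of differential privacy [6]. Shrinking time scales appear in the logarithmic lower bound of Cohen et al. for private threshold monitoring [4], which is the closest relative of Theorem 3 that we know. Averaging over a random scheduler is Yao's method [15].

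Section 2 sets up the model. Section 3 replaces brooms by centipedes of logarithmic depth, and Section 4 gives the triple-logarithmic protocol. The lower bounds are proved in Section 5. Section 6 treats general ordered response, and Section 7 concludes.

## 2. BACKGROUND

### 2.1 Networks and randomized protocols

A network is a strongly connected directed graph on $\nu$ agents. Each channel $(i,j)$ has a bound $b_{ij}\in\{1,2,\dots\}\cup\{\infty\}$. Time ranges over $\mathbb N$ and is known to all agents. A *trigger* is an external input that may arrive, at most once, at a fixed agent called its *site*.

We use the word *run* for a behavior of the environment. A run specifies whether and when each trigger occurs. For each channel $(i,j)$ and each time, it also specifies the delay, between $1$ and $b_{ij}$, of the message sent then. A delay of $\infty$ means that the message is lost.

At every step each agent receives its messages and inputs, and then sends its whole history on all outgoing channels. This history, including the current time, is its *view* $r_i(t)$. A *randomized protocol* draws a random string $\omega$, visible to all agents and independent of the run. For each $\omega$, it determines from an agent's view whether that agent responds now. Each response is performed at most once.

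This format loses no generality. For any other protocol, put all private and shared coins into $\omega$. An agent can then reconstruct its state in that protocol from its view.

A *node* $\langle i,t\rangle$ is an agent at a time. We write $\theta\leadsto\theta'$ if a chain of messages and local steps leads from $\theta$ to $\theta'$. Since all messages are sent, this is the syncausality relation of [3]. The *bound guarantee* $\langle i,s\rangle\dashrightarrow\langle j,t\rangle$ holds if some path from $i$ to $j$ has total bound at most $t-s$.

DEFINITION 1 (LATENCY). *The participants of a task are its responders and the sites of its triggers. For an integer $\Delta\ge1$, a run has **latency at most $\Delta$** if $\langle i,s\rangle\leadsto\langle j,s+\Delta\rangle$ for all participants $i,j$ and all times $s$ from the first trigger on.*

For instance, if all delays are at most $d$ and the hop diameter is $D$, then the latency is at most $Dd$. Latency can be small even when many messages are slow or lost.

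In asymptotic bounds, a logarithm or iterated logarithm is read as $1$ whenever it is undefined or smaller than $1$.

### 2.2 Knowledge and depth

A *fact* is a property of pairs $(r,t)$. The fact $\mathsf{occ}(e)$ states that $e$ has occurred by time $t$. The fact $K_i\varphi$ holds at $(r,t)$ if $\varphi$ holds at $(r',t)$ whenever $r'_i(t)=r_i(t)$. For a group $G$, put $E_G\varphi=\bigwedge_{i\in G}K_i\varphi$ and $C_G\varphi=\bigwedge_{k\ge1}E_G^k\varphi$.

A fact is *stable* if it stays true once it is true. Agents do not forget, so $K_i\varphi$ is stable whenever $\varphi$ is. An agent knows $\mathsf{occ}(e)$ exactly when $e$ appears in its view, and it then knows the time of $e$.

DEFINITION 2 (LEVEL AND DEPTH). *Fix $G$ and $\varphi$. The **level** of $i\in G$ at $(r,t)$ is the supremum of the $k\ge1$ for which $K_iE_G^{k-1}\varphi$ holds, and is $0$ if there is no such $k$. The **depth** is the least level of a member of $G$.*

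Thus the depth is at least $k\ge 1$ exactly when $E_G^k\varphi$ holds. For $k\ge2$, the formula $K_iE_G^{k-1}\varphi$ implies $K_jE_G^{k-2}\varphi$ for every $j\in G$. Hence *the levels of two members differ by at most one*, or are both infinite.

### 2.3 Centipedes and brooms

Let $e$ occur at the node $\theta_0$. A *centipede* for $i_1,\dots,i_k$ at time $t$ is a chain $\theta_0\leadsto\theta_1\leadsto\dots\leadsto\theta_k$ with $\theta_h\dashrightarrow\langle i_h,t\rangle$ for all $h\ge1$. A *broom* for $G$ at time $t$ is a node $\theta$ with $\theta_0\leadsto\theta$ and $\theta\dashrightarrow\langle i,t\rangle$ for all $i\in G$.

FACT 1 ([1, 3]). *Under full information, $K_{i_k}\cdots K_{i_1}\mathsf{occ}(e)$ holds at time $t$ iff there is a centipede for $i_1,\dots,i_k$ at time $t$. Likewise, $C_G\mathsf{occ}(e)$ holds at time $t$ iff there is a broom for $G$ at time $t$.*

Infinite bounds cause no difficulty here, since up to time $t$ they behave like any bound larger than $t$. Our proofs are phrased in terms of knowledge, and Fact 1 translates the results into causal shapes. The proofs use only its easiest case: a message chain from $e$ through $i_1,\dots,i_k$ yields $K_{i_k}\cdots K_{i_1}\mathsf{occ}(e)$.

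### 2.4 Simultaneous response with error

Until Section 6, fix a trigger $e$ and a group $G$ with $|G|\ge2$.

DEFINITION 3 (ERROR). *An execution is **correct** if either no member of $G$ responds, or $e$ occurs and all members respond at the same time, no earlier than $e$. A protocol has **error $\varepsilon$** if, in every run, its execution is correct with probability at least $1-\varepsilon$.*

As in the ordered joint response problem of [2], this is a safety requirement. Our protocols come with separate guarantees on when they respond. For comparison with what follows, here is the argument of [14] in the present notation.

PROPOSITION 1 (AFTER [14]). *If $E_G^k\mathsf{occ}(e)$ fails at $(r,t)$, then under a protocol with error $\varepsilon$ each member responds by time $t$ in $r$ with probability at most $(k+1)\varepsilon$.*

PROOF. There are runs $r=r^0,\dots,r^k$ and members $i_1,\dots,i_k$ such that $i_h$ has the same view at time $t$ in $r^{h-1}$ and $r^h$, and $e$ has not occurred by time $t$ in $r^k$. Let $p_i(r')$ be the probability that $i$ responds by time $t$ in $r'$. Then $p_{i_k}(r^k)\le\varepsilon$ and $p_{i_h}(r^{h-1})=p_{i_h}(r^h)$. Within one run, the probabilities of two members differ by at most $\varepsilon$. Adding up the differences gives the claim. □

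## 3. CENTIPEDES IN PLACE OF BROOMS

We describe our protocols for a stable fact $\varphi$ and an *origin* $t_0$, a time that depends on the run and is known to any agent that knows $\varphi$. For now, $\varphi=\mathsf{occ}(e)$ and $t_0$ is the time of $e$. The protocols have an integer parameter $q\ge1$ and are built from a single device.

DEFINITION 4 (TEST). *A **test** $x$ has a time, a weight $w_x>0$, and a score $\ell_x(i)\in\mathbb N\cup\{\infty\}$ for each $i\in G$, all determined by the run. Any two scores differ by at most one, or are both infinite. The test has its own independent coin $U_x$, uniform in $[0,1)$. Member $i$ **passes** the test if*

$$U_x<w_x\big((1+1/q)^{\ell_x(i)}-1\big).$$

A member with score $0$ never passes, so it need not be aware of the test. Since $(1+1/q)^q\ge2$, a member is certain to pass if

$$\ell_x(i)\ \ge\ q\log_2(1+1/w_x). \tag{1}$$

Consider a list of tests in order of time, with finitely many at each time. Call a test *open* if some member has a positive score in it, and no member is certain to pass an earlier test in the list.

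LEMMA 1 (FIRST PASSAGE). *Suppose that each member responds at the time of the first test that it passes. If the open tests of a run have total weight at most $W$, then with probability at least $1-(1+W)/q$ either no member responds or all respond at the same time.*

PROOF. Let $p_x^-$ and $p_x^+$ be the least and the greatest probability with which a member passes $x$. We claim that

$$p_x^+-p_x^-\le (p_x^-+w_x)/q .$$

This is trivial if $p_x^-=1$. Otherwise $p_x^-+w_x=w_x(1+1/q)^{\ell}$ for the least score $\ell$, and raising the score by one multiplies this quantity by $1+1/q$.

Let $R_x$ be the probability that no member passes a test listed before $x$. If the first test passed by anyone is passed by everyone, the response is simultaneous. All members use the same coin in a given test, so the probability of failure is at most $\sum_xR_x(p_x^+-p_x^-)$. A test that is not open has $R_x=0$ or $p_x^+=0$. The sum is therefore at most

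$$\frac1q\sum_xR_x\,p_x^-+\frac1q\sum_{x\text{ open}}w_x .$$

The numbers $R_xp_x^-$ are probabilities of disjoint events, so they sum to at most $1$. □

A sequence of *checkpoints* is a sequence of integers $0\le d_1<d_2<\cdots$.

THEOREM 1 (FINITE DEPTH SUFFICES). *Let $0<\varepsilon<1$ and $q=\lceil2/\varepsilon\rceil$. For every network and every sequence of checkpoints there is a protocol with error $\varepsilon$ that has the following property. In every run and for every $j$, if the depth at time $t_0+d_j$ is at least $2q\log_2(j+1)$, then all members are certain to have responded by that time.*

PROOF. Hold test $j$ at time $t_0+d_j$. Its weight is $1/(j(j+1))$, and the score of a member is its level at that time. A member's level is determined by its view. If the level is positive, then $e$ has occurred and the member knows $t_0$. So the tests can be carried out, and no member responds before $e$.

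The weights sum to $1$, and Lemma 1 bounds the error by $2/q$. Since $1+j(j+1)\le(j+1)^2$, the guarantee follows from (1). □

With $d_j=j-1$, the protocol has responded as soon as all centipedes with $O(\varepsilon^{-1}\log(t-t_0))$ legs exist. A broom makes the depth infinite, so this protocol is never later than an error-free one. With $d_j=2^j$, the depth required at a checkpoint falls to $O(\varepsilon^{-1}\log\log(t-t_0))$.

## 4. RESPONDING AT THE SPEED OF THE NETWORK

In a run of latency $\Delta$, the depth at time $t_0+k\Delta$ is at least $k$. For fixed $\varepsilon$, Theorem 1 thus gives a response time of $O(\Delta\log\log\Delta)$. To do better, we also count the exchanges within each interval between checkpoints. We use the counters of [14], restarted at an arbitrary time $s\ge t_0$.

For distinct members $i$ and $i'$, let $\mathrm{last}_{i'}(i,t)$ be the latest time $t'$ with $\langle i',t'\rangle\leadsto\langle i,t\rangle$, or $-1$ if there is none. It is smaller than $t$. Put $\mathrm{cnt}_s(i,t)=0$ if $t<s$ or if $i$ does not know $\varphi$ at time $t$. Otherwise, put

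$$\mathrm{cnt}_s(i,t)=1+\min_{i'\in G\setminus\{i\}}\mathrm{cnt}_s\big(i',\mathrm{last}_{i'}(i,t)\big).$$

Agent $i$ can compute this number from its view.

LEMMA 2 (COUNTERS). *In every run:*

*(a) $\mathrm{cnt}_s(i,t)$ is nondecreasing in $t$, and the counters of two members at the same time differ by at most one.*

*(b) If $\mathrm{cnt}_s(i,t)\ge k\ge1$, then $\mathrm{cnt}_{t_0}(i,t)\ge k-1+\min_{i'\in G}\mathrm{cnt}_{t_0}(i',s)$.*

*(c) If the latency is at most $\Delta$ and all members know $\varphi$ at time $s$, then $\mathrm{cnt}_s(i,t)\ge(t-s)/\Delta$ for all $i\in G$ and $t\ge s$.*

PROOF. (a) Monotonicity follows by induction on $t$, because $K_i\varphi$ is stable and $\mathrm{last}_{i'}(i,t)$ is nondecreasing. It gives

$$\mathrm{cnt}_s(i,t)\le1+\mathrm{cnt}_s(i',\mathrm{last}_{i'}(i,t))\le1+\mathrm{cnt}_s(i',t).$$

(b) For $k=1$ we have $t\ge s$, and monotonicity applies. For $k>1$, agent $i$ knows $\varphi$, and every other member $i'$ has $\mathrm{cnt}_s\ge k-1$ at time $\mathrm{last}_{i'}(i,t)$. Apply the induction hypothesis at these nodes, and then the definition of $\mathrm{cnt}_{t_0}(i,t)$.

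(c) For $k\ge1$ we have $\mathrm{last}_{i'}(i,s+k\Delta)\ge s+(k-1)\Delta$. Induction gives $\mathrm{cnt}_s(i,s+k\Delta)\ge k+1$ for all $k\ge0$. Take $k=\lfloor(t-s)/\Delta\rfloor$. □

The protocol is shown in Figure 1. It uses the times $s_j=t_0+q2^j$, for $j\ge0$.

```
TwoTestResponse:          % code for a member i that knows φ
  at time s_j, for j = 1, 2, ... :
    long test j:   score   cnt_{t_0}(i, s_j)
                   weight  1 / (j (j+1))
    short test j:  score   max{0, cnt_{s_(j-1)}(i, s_j) - q - 1}
                   weight  1 / (8 (log2(j+1))^2)
    if either test is passed and i has not yet responded, respond
```

Figure 1: A protocol for unknown latency

THEOREM 2 (TRIPLE-LOGARITHMIC RESPONSE). *Let $0<\varepsilon<1$ and $q=\lceil3/\varepsilon\rceil$. In every network, the protocol of Figure 1 has error $\varepsilon$. In every run of latency at most $\Delta$ in which $e$ occurs, all members are certain to respond within*

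$$C\,\varepsilon^{-1}\Delta\log\log\log\Delta$$

*steps of $e$, where $C$ is an absolute constant.*

PROOF. By Lemma 2(a), the scores satisfy Definition 4. A positive score requires knowledge of $\varphi$. At each time $s_j$, list the long test before the short one.

*Error.* The long tests have total weight $1$. The weights of the short tests have a divergent sum, but few of these tests can be open.

Suppose that some member has a positive score in short test $j$. Its counter $\mathrm{cnt}_{s_{j-1}}$ is then at least $q+2$ at time $s_j$, so every member's is at least $q+1$. By Lemma 2(b), the least value of $\mathrm{cnt}_{t_0}$ among the members grows by at least $q$ between $s_{j-1}$ and $s_j$.

Let $j_1<j_2<\cdots$ be the indices of the open short tests. It follows that all scores in long test $j_n$ are at least $nq$. Since short test $j_n$ is open, no member is certain to pass long test $j_n$. By (1),

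$$nq<2q\log_2(j_n+1).$$

Hence short test $j_n$ has weight less than $1/(2n^2)$, and the open short tests have total weight less than $1$. Lemma 1 applies with $W=2$, and bounds the error by $3/q$.

*Time.* Put $f(j)=2+\log_2\big(1+8\log_2^2(j+1)\big)$. Let $j^*$ be the least $j\ge1$ with $2^{j-1}\ge\Delta f(j)$. Since $f(j+1)\le2f(j)$, this inequality holds for all $j\ge j^*$. We claim:

> (2) If $j\ge j^*$ and all members know $\varphi$ at time $s_{j-1}$, then all have responded by time $s_j$.

Indeed, Lemma 2(c) gives $\mathrm{cnt}_{s_{j-1}}(i,s_j)\ge q2^{j-1}/\Delta\ge qf(j)$. So every score in short test $j$ is at least $q(f(j)-2)$, which is condition (1) for that test.

We have $s_{j^*-1}\ge t_0+\Delta$, so all members know of $e$ by then. By (2), they respond within $q2^{j^*}$ steps of $e$. As $f(1)>1$, we have $j^*\ge2$, and minimality gives $2^{j^*}<4\Delta f(j^*)$. Since $f(j)=O(\log\log j)$, this yields first $j^*=O(\log\Delta)$, and then $2^{j^*}=O(\Delta\log\log\log\Delta)$. □

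This protocol uses neither the bounds nor the topology of the network. It does not need full histories either. Apart from the coins, it is enough to forward $t_0$ and, for each member, the largest values heard of its two current counters. Only agents that have heard of $e$ consult the coins, so the site of $e$ may draw $\omega$ privately and attach it to the news.

## 5. MATCHING LOWER BOUNDS

In the next two theorems, $\gamma>0$ is an absolute constant and $0<\varepsilon\le1/40$. "Sufficiently large" refers to a threshold that depends only on $\varepsilon$ and the number $\nu$ of agents. The network, the site of $e$ and the group $G$ with $|G|\ge2$ are arbitrary.

THEOREM 3 (LOGARITHMIC DEPTH IS NECESSARY). *Fix a sequence of checkpoints. Let $m$ be sufficiently large, and let all bounds exceed $d_m$. For every protocol with error $\varepsilon$ there are an index $j\le m$ and a run, with $e$ at time $0$, such that the depth at time $d_j$ is at least $\gamma\varepsilon^{-1}\ln m$, and yet with probability at least $1/2$ no member has responded by time $d_j$.*

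THEOREM 4 (THE TRIPLE LOGARITHM IS NECESSARY). *Let $B$ be a sufficiently large integer, and let all bounds be at least $B$. For every protocol with error $\varepsilon$ there are a $\Delta\le B$ and a run of latency at most $\Delta$, with $e$ at time $0$, in which with probability at least $1/2$ no member responds by time*

$$\gamma\,\varepsilon^{-1}\Delta\ln\ln\ln B .$$

We first give a condition under which a random scheduler defeats every protocol. We then construct such a scheduler, and derive both theorems from it.

### 5.1 Schedules and plans

Choose a member $a_1$ that is not the site of $e$, and another member $a_0$. *Side 1* consists of $a_1$ alone, and *side 0* consists of all other agents. Fix a horizon $H$ that is smaller than every bound.

A *schedule* is a finite or infinite sequence of integer *instants* $0=\tau_0<\tau_1<\cdots$. Instant $\tau_n$ belongs to side $n\bmod2$. A schedule defines the following run.

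- The trigger occurs at time $0$, and messages within a side take one step.
- A message between the sides is delivered at the first instant of the receiving side that comes strictly after its sending.
- As an exception, all messages in transit at time $H+1$ are delivered then, and later messages take one step. This keeps all delays within the bounds.

LEMMA 3 (OVERRUN). *Consider a random infinite schedule, adapted to a filtration $(\mathcal F_n)$, and a random time $\sigma\in\{-1,0,\dots,H\}$, all independent of $\omega$. Suppose that for some $\kappa>0$, all $n$ and all integers $y\ge\tau_n$,*

$$\Pr[\tau_{n+1}>y\mid\mathcal F_n]\ \ge\ \kappa\,\Pr[\sigma\ge y\mid\mathcal F_n]. \tag{3}$$

*Then, under any protocol with error $\varepsilon$, the probability that some member responds by time $\sigma$ is at most $2\varepsilon+\varepsilon/\kappa$.*

PROOF. Fix $\omega$. For $n\ge0$, define the *plan* $Y_n$ to be the time at which $a_{n\bmod2}$ responds in the run of the finite schedule $\tau_0,\dots,\tau_n$. Let $Y_{-1}$ be the time at which $a_1$ responds in the run of the schedule $\tau_0$ alone, with the trigger removed. A plan is $\infty$ if there is no such response by time $H$. Each $Y_n$ is $\mathcal F_n$-measurable.

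Side $n\bmod2$ receives nothing from the other side strictly between $\tau_n$ and $\tau_{n+2}$. Also, $a_1$ receives no message before $\tau_1$ and is not the site of $e$. This gives, for every $n\ge0$:

> (4) At times before $\tau_{n+1}$ and up to $H$, the agents $a_{n\bmod2}$ and $a_{(n-1)\bmod2}$ follow the plans $Y_n$ and $Y_{n-1}$. That is, each responds at such a time iff its plan equals that time.

For $k\ge0$, let $D_k$ be the event that

$$Y_k\ne Y_{k-1},\qquad \min(Y_k,Y_{k-1})\ge\tau_k,\qquad Y_k\le H.$$

This event belongs to $\mathcal F_k$. We compare two ways in which it can play out.

First, suppose that $D_k$ holds and $\tau_{k+1}>Y_k$. By (4), the first response of $a_0$ or $a_1$ occurs at time $\min(Y_k,Y_{k-1})\in[\tau_k,\tau_{k+1})$, and only one of them responds then. So the execution is incorrect. For different $k$ these events are disjoint, since they place the first response in different intervals. Therefore

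$$\sum_k\Pr[D_k,\ \tau_{k+1}>Y_k]\ \le\ \Pr[\text{incorrect}\mid\omega].$$

Second, suppose that $Y_{-1}=\infty$, and that $a_0$ and $a_1$ both respond at a time $y\le\sigma$. Choose $n$ with $\tau_n\le y<\tau_{n+1}$. By (4), $Y_n=y$. Let $k$ be the least index with $Y_k=y$. Then $0\le k\le n$ and $Y_{k-1}\ne Y_k$. Neither agent responds before $\tau_k$, so by (4) both plans are at least $\tau_k$. Hence $D_k$ holds and $\sigma\ge Y_k$.

Now apply (3) with $y=Y_k$ on the event $D_k$. For every $\omega$ with $Y_{-1}=\infty$, the probability that $a_0$ and $a_1$ respond together by time $\sigma$ is at most

$$\sum_k\Pr[D_k,\ \sigma\ge Y_k]\ \le\ \frac1\kappa\sum_k\Pr[D_k,\ \tau_{k+1}>Y_k]\ \le\ \frac1\kappa\Pr[\text{incorrect}\mid\omega].$$

Averaged over $\omega$, this is at most $\varepsilon/\kappa$. In the remaining cases in which some member responds by time $\sigma$, either the execution is incorrect or $Y_{-1}<\infty$. Each has probability at most $\varepsilon$, the latter because it is a response in a fixed run with no trigger. □

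### 5.2 Stalls on shrinking scales

Condition (3) asks that the very next gap of the schedule have a tail comparable to that of the whole future. We arrange this by measuring time in checkpoints, and making each stall typically four times shorter than the one before it.

Let $H=d_m$ and $J(t)=\min\{j:d_j\ge t\}$. Checkpoints are distinct integers, so $J(t+g)\le J(t)+g$. Put

$$\lambda=20\varepsilon\le\tfrac12,\qquad N=\lfloor\tfrac12\ln m\rfloor,\qquad c=2(\nu+1)N/\lambda .$$

Let $X_1,\dots,X_N$ be independent exponential variables, where $X_i$ has mean $\mu_i=4^{N+1-i}c$. For every $i$ and every real $u$,

$$\Pr[c+X_i+\dots+X_N\ge u]\ \le\ 2\Pr[X_i\ge u]. \tag{5}$$

This is trivial for $u\le0$. For $u>0$, condition on $X_{i+1},\dots,X_N$ and use $\Pr[X_i\ge v]\le \exp(-v/\mu_i)$, which holds for all real $v$. The left side is then at most

$$\exp(-u/\mu_i)\,\exp(c/\mu_i)\prod_{k\ge1}(1-4^{-k})^{-1}\ \le\ \tfrac32\exp(\tfrac14)\exp(-u/\mu_i)\ <\ 2\exp(-u/\mu_i).$$

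The random schedule is divided into *stages* $1,\dots,N+1$. Stage $i$ has a *pace* $g_i$. Stage $1$ begins with $\tau_0=0$ and has pace $g_1=\nu$. After an instant $\tau_n$ of a stage $i\le N$, the scheduler makes an independent choice.

- With probability $1-\lambda$, it sets $\tau_{n+1}=\tau_n+g_i$, and the stage continues.
- With probability $\lambda$, it *stalls*. It draws $X_i$ and sets $\tau_{n+1}=d_{J(\tau_n)+\nu+\lceil X_i\rceil}$. This instant begins stage $i+1$.

Stage $N+1$ continues forever at its pace. We use two modes of choosing the paces.

- In the *fast* mode, all paces equal $\nu$.
- In the *steady* mode, which we use only with $d_j=2^j$, the pace $g_{i+1}$ is the length $\tau_{n+1}-\tau_n$ of the stall that ends stage $i$.

In both modes every gap is at least $\nu$, and a stall in stage $i$ raises $J$ by at most $\nu+1+X_i$. Any other step raises $J$ by at most $\nu$. This is clear when the pace is $\nu$. In the later stages of the steady mode, the pace is at most the current time, so a step at most doubles the time and raises $J$ by at most one.

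Let $M_i$ be the number of instants in stage $i\le N$. The $M_i$ are independent geometric variables with mean $1/\lambda$. Call the scheduler's outcome *good* if

$$\frac N{2\lambda}\le\sum_{i\le N}M_i\le\frac{2N}\lambda,\qquad \max_{i\le N}M_i>\frac{\ln N}{4\lambda},\qquad \sum_{i\le N}X_i\le6\cdot4^Nc. \tag{6}$$

Let $\tau^*$ be the last instant of stage $N$. Put $\sigma=d_{J(\tau^*)}$ if the outcome is good, and $\sigma=-1$ otherwise.

LEMMA 4 (A HARD SCHEDULE). *Let $m$ be sufficiently large. In either mode, $\sigma\le H$, and for every protocol with error $\varepsilon$ there is a good outcome in whose run the probability that some member responds by time $\sigma$ is at most $1/2$.*

PROOF. The first condition in (6) fails with probability at most $4/N$, by Chebyshev's inequality. We have $\Pr[M_i>x]\ge(1-\lambda)^x\ge \exp(-2\lambda x)$, so the second fails with probability at most $(1-N^{-1/2})^N$. The third fails with probability at most $2/9$, by Markov's inequality, since $\sum_i\mu_i\le\frac43\,4^Nc$. For large $m$, the outcome is therefore good with probability at least $1/2$.

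Let $\tau_n$ belong to a stage $i\le N$. In a good outcome there are at most $2N/\lambda$ steps from $\tau_n$ to $\tau^*$, and so

$$J(\sigma)\le J(\tau_n)+c+X_i+\dots+X_N. \tag{7}$$

For $n=0$ this gives $J(\sigma)\le1+c+6\cdot4^Nc$. Since $4^N\le m^{0.7}$ and $c$ is logarithmic in $m$, we get $J(\sigma)\le m$ for large $m$. Thus $\sigma\le H$.

We now verify (3) with $\kappa=\lambda/2$. Let $\mathcal F_n$ record everything that the scheduler has drawn in producing $\tau_0,\dots,\tau_n$, and let $y\ge\tau_n$. If $\tau_n$ belongs to stage $N+1$, then $\sigma<\tau_n$ and the right side of (3) is zero.

Otherwise $\tau_n$ belongs to a stage $i\le N$, and $X_i,\dots,X_N$ have not been drawn. Put $u=J(y)-J(\tau_n)$. A stall with $X_i\ge u$ leads to a checkpoint of index greater than $J(y)$, and hence to a time greater than $y$. Therefore

$$\Pr[\tau_{n+1}>y\mid\mathcal F_n]\ge\lambda\Pr[X_i\ge u].$$

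If $\sigma\ge y$, then the outcome is good and $J(\sigma)\ge J(y)$. By (7) and (5),

$$\Pr[\sigma\ge y\mid\mathcal F_n]\le2\Pr[X_i\ge u].$$

This proves (3). By Lemma 3, some member responds by time $\sigma$ with probability at most $2\varepsilon+2\varepsilon/\lambda\le0.15$. Conditioned on a good outcome, this probability is at most $0.3$, and some good outcome does no worse than the average. □

### 5.3 Proofs of the lower bounds

We need one more observation. If all gaps are at least $\nu$, then the first two rules of Section 5.1 ensure that

$$\langle i,\tau_n\rangle\leadsto\langle i',\tau_{n+4}\rangle\quad\text{for all agents }i,i'\text{ and all }n. \tag{8}$$

To see this, follow a simple path from $i$ to $i'$. It enters $a_1$ at most once and leaves it at most once. Its initial part within side 0 is completed before $\tau_{n+1}$. It reaches $a_1$ by $\tau_{n+2}$, is back in side 0 by $\tau_{n+3}$, and is completed by $\tau_{n+4}$.

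PROOF OF THEOREM 3. Take the good outcome given by Lemma 4 in the fast mode, and let $j=J(\tau^*)\le m$, so that $\sigma=d_j$. By (8), whenever $\tau_{4k}\le H$, a message chain from $e$ passes through any $k$ prescribed members by time $\tau_{4k}$. By (6), the index of the instant $\tau^*$ is at least $N/(2\lambda)-1$. So the depth at time $d_j$ is at least

$$\Big\lfloor\frac14\Big(\frac N{2\lambda}-1\Big)\Big\rfloor\ \ge\ \gamma\varepsilon^{-1}\ln m$$

for a suitable absolute constant $\gamma$ and large $m$. □

PROOF OF THEOREM 4. Let $d_j=2^j$, and let $m$ be the largest integer with $2^m<B$. Then $\ln N=(1-o(1))\ln\ln\ln B$. Take the good outcome given by Lemma 4 in the steady mode.

By (6), some stage $i\le N$ has $M_i>(\ln N)/(4\lambda)$. Let $t$ be its last instant, so that

$$(M_i-1)\,g_i\le t\le\sigma<B.$$

A stall at least quadruples the current time, so it is at least as long as every earlier gap. Hence all gaps up to time $t$ are at most $g_i$. Put $\Delta=5g_i$. For large $B$ we have $M_i\ge6$, and so $\Delta\le B$.

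Now change the schedule after time $t$. Let it continue at pace $g_i$ forever, and drop the exception at time $H+1$. Every delay is at most $2g_i\le B$, so this is a legal run. By (8), its latency is at most $\Delta$.

The new run agrees with the old one through time $t$. So with probability at least $1/2$, no member responds by time $t$. Finally,

$$t\ \ge\ \Big(\frac{\ln N}{80\,\varepsilon}-1\Big)\frac\Delta5\ \ge\ \gamma\,\varepsilon^{-1}\Delta\ln\ln\ln B$$

for a suitable absolute constant $\gamma$ and large $B$. □

COROLLARY 1 (NO LINEAR RESPONSE TIME). *Let all bounds be infinite and $0<\varepsilon\le1/40$. Suppose that a protocol has error $\varepsilon$ and that, for every $\Delta$ and every run of latency at most $\Delta$ in which $e$ occurs, it responds within $T(\Delta)<\infty$ steps with probability greater than $1/2$. Then $T(\Delta)\ge\gamma\varepsilon^{-1}\Delta\ln\ln\ln\Delta$ for infinitely many $\Delta$.*

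PROOF. For every large $B$, Theorem 4 gives a $\Delta_B\le B$ with $T(\Delta_B)\ge\gamma\varepsilon^{-1}\Delta_B\ln\ln\ln B$. Since $T$ is finite, no value of $\Delta_B$ can occur for infinitely many $B$. □

By Markov's inequality, the same bound holds for expected response time, with a smaller constant.

Theorem 3 also shows a qualitative difference from the error-free setting, where one protocol is fastest in every run [2]. Any particular time can be made the first checkpoint in Theorem 1, and depth $O(1/\varepsilon)$ then suffices at that time. So, when $\varepsilon\le1/40$ and the bounds are large, every protocol with error $\varepsilon$ is beaten in some run by another such protocol.

## 6. GENERAL ORDERED RESPONSE

An instance of *general ordered response* [2] is a preorder $\preceq$ on finitely many triggers and responses, in which the triggers are initial. Each response belongs to a given agent. A *cluster* $A$ is an equivalence class of responses, and $G_A$ is the set of its agents. We write $A'\prec A$ for the strict order on clusters. The *base* of $A$ is the set of triggers below it, which we assume to be nonempty.

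An execution is *correct* if, whenever a response is performed, everything below it occurs at the same time or earlier. In particular, a cluster is performed simultaneously or not at all. Error is defined as before. The definition in [2] also requires $A$ to be performed once its base has occurred. Part (b) below guarantees this in every run of finite latency, and so in all runs if the bounds are finite.

THEOREM 5 (RANDOMIZED GENERAL ORDERED RESPONSE). *Fix an instance with $n$ clusters. Let $0<\varepsilon<1$ and $q=\lceil4n/\varepsilon\rceil$. In every network there is a protocol with error $\varepsilon$ whose only possible failure is a lack of simultaneity within a cluster, and which satisfies (a) and (b) for every outcome of the coins. Here $A$ is any cluster whose base occurs, with its first trigger at time $t^-$ and its last at time $t_A$.*

*(a) Let $t\ge t_A$ and $k=\lceil2q\log_2(t-t^-+2)\rceil$. All responses of $A$ are performed by time $t$ if*

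$$E_{G_{A_h}}^k\cdots E_{G_{A_1}}^k\,\mathsf{occ}(e)$$

*holds at time $t$ for every chain $e\preceq A_1\prec\dots\prec A_h=A$.*

*(b) If the latency is at most $\Delta$, all responses of $A$ are performed by time $t_A+C_n\varepsilon^{-1}\Delta\log\log\log\Delta$, where $C_n$ depends only on $n$.*

*Conversely, if $|G_A|\ge2$ for some cluster $A$, then under their respective hypotheses Theorems 3 and 4 apply to the responses of $A$ in every protocol with error $\varepsilon$.*

PROOF. Give the clusters independent coins, and define their rules in a topological order. Fix the coins of the clusters before $A$. Let $\varphi_A$ state that all triggers in the base of $A$ have occurred, and that all responses of all clusters $A'\prec A$ have been performed. This is now a stable fact about runs. An agent that knows it has seen the whole base, and so knows $t_A$.

If $|G_A|=1$, the agent responds as soon as it knows $\varphi_A$. Otherwise, take $\varphi=\varphi_A$ and $t_0=t_A$. The members run both the tests of Theorem 1, with $d_j=j-1$, and those of Figure 1. Each performs its responses in $A$ at the first test that it passes.

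A member responds only when it knows $\varphi_A$, so all constraints between $A$ and its predecessors hold with certainty. The scores do not depend on the coins of $A$ itself. By the proofs of Theorems 1 and 2, the open tests have total weight at most $3$, since adding tests can only close others. By Lemma 1, simultaneity fails in $A$ with probability at most $4/q\le\varepsilon/n$.

(a) For $e$ in the base of $A$, let $\mathsf{occ}^*(e)$ state that $e$ has occurred, and did so at the same time as in the given run. The hypothesis remains true with $\mathsf{occ}^*$ in place of $\mathsf{occ}$. Indeed, at every step of the relevant chains of indistinguishable runs the agent concerned knows $\mathsf{occ}(e)$, so the time of $e$ is preserved. For $A'\preceq A$, define

$$\psi_{A'}=E_{G_{A'}}^k\Big(\bigwedge_{e\preceq A'}\mathsf{occ}^*(e)\ \wedge\bigwedge_{A''\prec A'}\psi_{A''}\Big).$$

Knowledge distributes over conjunction, so the hypothesis gives $\psi_A$ at time $t$.

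We show by induction that $A'$ is performed by time $t$ in every run in which $\psi_{A'}$ holds at time $t$. By the induction hypothesis, the conjunction inside $\psi_{A'}$ implies $\varphi_{A'}$. So $\psi_{A'}$ implies that the depth for $\varphi_{A'}$ is at least $k$. This settles the case of a single agent. Otherwise, $\psi_{A'}$ also implies $t^-\le t_{A'}\le t$. The test of Theorem 1 with index $j=t-t_{A'}+1$ is held at time $t$, and $k\ge2q\log_2(j+1)$. All members therefore pass it.

(b) Let $T=q2^{j^*}\ge\Delta$, with $j^*$ as in the proof of Theorem 2. Let $h$ be the number of clusters in a longest chain that ends in $A$. We show that $A$ is performed by time $t_A+T_h$, where $T_0=0$ and $T_h=\max\{T,\,4(T_{h-1}+\Delta)\}$.

Every $A'\prec A$ has $t_{A'}\le t_A$. By induction, $\varphi_A$ holds at time $t_A+T_{h-1}$. After $\Delta$ further steps, every member of $G_A$ has received the views that the participants had at that time, and so knows $\varphi_A$. A single agent responds by then. Otherwise, apply (2) to the least $j\ge j^*$ with $q2^{j-1}\ge T_{h-1}+\Delta$, for which $q2^j\le T_h$. Finally, $T_h\le8^hT$.

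For the converse, choose a trigger $e$ in the base of $A$, and let all other triggers occur at time $0$. Keep one response in $A$ for each member of $G_A$. What remains is a protocol with error $\varepsilon$ in the sense of Definition 3. The latency bound in Theorem 4 covers all participants, since (8) holds for all agents. □

By Theorem 4 of [2], an error-free deterministic protocol can perform $A$ only when $C_{G_{A_h}}\cdots C_{G_{A_1}}\mathsf{occ}(e)$ holds for every chain as in (a). That implies the condition in (a), so our protocol is never later than such a protocol. In terms of shapes, each broom in a centibroom may be replaced by the centipedes with $k$ legs in the corresponding group, and these can be formed by messages alone.

If every cluster has a single agent, the protocol above uses no coins and responds within $n\Delta$ steps. For infinite bounds and fixed $\varepsilon\le1/40$, there are thus two kinds of general ordered response task. Those without a joint action are solvable in time $O(\Delta)$. All others are solvable in time $O(\Delta\log\log\log\Delta)$, and require that much for infinitely many $\Delta$.

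## 7. CONCLUSIONS

Against a scheduler that does not see the coins, allowing a probability of error changes the shape of simultaneous coordination. The broom, which depends on guarantees, can be replaced by finitely many centipedes, which need only actual communication. The required depth grows with the logarithm of the number of deadlines that the protocol honors. In terms of time, not knowing the speed of the network costs a triple logarithm.

The restriction on the scheduler is essential. A scheduler that knows $\omega$ can force a failure whenever the rule determined by $\omega$ is not error-free. With probability at least $1-\varepsilon$, that rule must then be error-free, and so must wait for a broom. The factor $1/\varepsilon$ is also unavoidable, by Proposition 1. The gain over an error-free protocol therefore arises when the delay bounds exceed the latency by well over $1/\varepsilon$.

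We have not determined the leading constants in Theorems 1–4. The analysis also assumes exact clocks and reliable agents. It is natural to ask whether the triple logarithm persists for approximate simultaneity with drifting clocks, and what replaces it when responders may crash.
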